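\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eo}{\mathbb{E}^{\circ}}
\newcommand{\po}{\mathbb{P}^{\circ}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}
\title{M/G/$\infty$ polling systems with dependent visit times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a polling system in which infinitely many servers travel together between queues, and an interrupted service restarts with a fresh service time. Vlasiou and Yechiali analysed this system for a cyclic order and independent visit and switch-over times. We determine how much can be gained by dropping both assumptions while keeping the marginal distributions. Let $S$ be the sojourn time at a queue under any stationary ergodic schedule that is independent of the customers and visits all queues equally often. Let $S^*$ be the sojourn time in the independent cyclic system with the same marginals. We prove that $S^*$ is stochastically smaller than $KS$, where $K$ is independent of $S$ and $\p[K=k]=k2^{-k-1}$. Hence, coordinating the visits reduces the first three moments by factors of at most $3$, $13$ and $75$. Periodic timetables for two queues attain the distributional bound and all moment bounds in the limit. If the visit-time distributions are optimised as well, the largest possible gain in the mean number of customers lies between $2$ and $3$. Moreover, for service times that are not resampled and switch-over times of finite variance, we give an integral test for the existence of such a schedule with finite mean sojourn times.
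\end{abstract}

\section{Introduction}\label{s:intro}
In a polling system, several queues take turns in using a common service facility. Vlasiou and Yechiali~\cite{VY} introduced a version in which the facility has infinitely many servers and stays at each queue for a random time that does not depend on the customers. Their motivation was a road junction, where a visit is a green period. They obtained the mean sojourn time, noted that it is the same for every fixed cyclic order, and showed numerically that it can be reduced by tuning the visit times.

All visit and switch-over times in their model are independent. The designer of a junction is under no such restriction. Even without observing the traffic, one can give a side road a long green period in every tenth cycle, let one long period always follow another, or vary the order of the roads. In this paper we ask how far such coordination can improve on the independent model.

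The answer does not involve the number of queues or any of the distributions. Consider a stationary ergodic schedule that is independent of the customers and visits all queues equally often. Let $S_i$ be the sojourn time at queue $i$ under this schedule, and let $S_i^*$ be the sojourn time in the model of~\cite{VY} with the same marginal distributions. Our main result is that
\begin{equation}\label{eq:intro}
\p[S_i^*>t]\leqslant\p[KS_i>t]\quad\text{for all }t>0,\qquad\text{where }\ \p[K=k]=\frac{k}{2^{k+1}},\quad k\geqslant1,
\end{equation}
and $K$ is independent of $S_i$. We also construct timetables for which the two sides become equal in the limit, for all $t$ at once. Since $\e[K]=3$, one third of the mean sojourn time computed in~\cite{VY} is a lower bound for every such schedule, and one third is the best constant. For the higher integer moments, the best factors are the ordered Bell numbers $13,75,541,\ldots$

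Related polling models include the single-server time-limited systems with resampling of de Haan et al.~\cite{HABO} and the batch-service systems with dynamic visit orders of van der Wal and Yechiali~\cite{WY}. Gaujal, Hordijk and van der Laan~\cite{GHL} study optimal open-loop polling sequences, and Altman and Fiems~\cite{AF} compute mean waiting times in single-server systems with correlated switch-over times.

The closest results to \eqref{eq:intro} that we know come from two other areas. The first is data broadcast, which corresponds to constant service times, visits of exactly that length, and no switch-over times. There, a schedule of independent random choices is within a factor $2$ of the optimal mean cost when the lengths are equal (Bar-Noy et al.~\cite{BBNS}), and Kenyon and Schabanel~\cite{KS} obtained a factor $3$ for unequal lengths. Thus the number $3$ has a precedent for means. In contrast, \eqref{eq:intro} concerns the whole distribution and allows arbitrary service, visit and switch-over times.

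The second area is decoupling. Sharpening an inequality of de la Pe\~na~\cite{dlP}, Makarychev and Sviridenko~\cite{MS} proved that $\sum_{j=1}^n X_j^*$ is smaller in the convex order than $P\sum_{j=1}^n X_j$. Here the $X_j\geqslant0$ are arbitrarily dependent, the $X_j^*$ are independent with the same marginals, and $P$ is an independent Poisson variable with mean one. We borrow two ideas from that work: passing to Poisson sums, and reducing to summands that exclude each other. Their inequality does not give \eqref{eq:intro}, because the number of periods that a customer waits depends on the periods themselves. Furthermore, the service time makes the distribution function of $S_i$ a \emph{difference} of two concave functionals, and separate comparisons of the two work in opposite directions. We handle this difference in Lemma~\ref{l:core}.

The paper is organised as follows. Section~\ref{s:model} defines the schedules. In Section~\ref{s:sojourn} we express the sojourn time in terms of the gap between two successful visits, and we treat its mean. Section~\ref{s:bound} proves \eqref{eq:intro}, and Section~\ref{s:sharp} shows that it is sharp. In Section~\ref{s:design} we let the designer choose the visit-time distributions, first with and then without resampling.

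\section{Model description and notation}\label{s:model}
There are $N\geqslant2$ queues. Queue $i$ has Poisson arrivals of rate $\lambda_i>0$ and a generic service time $B_i$ with values in $(0,\infty)$. While a queue is visited, all customers in it are in service, including those who arrive during the visit. A customer whose service is unfinished when the visit ends starts again at the next visit to that queue, with a new service time. The arrival processes and all service times are independent.

The $n$-th visit is made to queue $Q_n$, lasts $v_n\geqslant0$ time units, and is followed by a switch-over time $d_n\geqslant0$. It starts at time $T_n$, where $T_0=0$ and $T_{n+1}=T_n+v_n+d_n$. A \emph{schedule} is a stationary ergodic sequence $(Q_n,v_n,d_n)_{n\in\mathbb Z}$, independent of the arrivals and the service times, such that
\[
\p[Q_0=i]=1/N\quad\text{for all }i,\qquad 0<\e[v_0+d_0]<\infty.
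\]
Nothing else is assumed about its dependence structure. Examples are periodic timetables with a uniformly chosen phase, and Hamiltonian tours whose order varies independently of the customers. A polling table with unequal visit frequencies can be completed to a schedule by inserting visits and switch-overs of length zero; these zeros then count in the marginal distributions below. Policies that observe the queues are excluded.

Let $V_i$ and $D_i$ have the distributions of $v_0$ and $d_0$, respectively, given $Q_0=i$. We take all the generic variables $V_j,D_j,B_j$ to be mutually independent, and write
\[
C=\sum_{j=1}^N(V_j+D_j),\qquad C_{/i}=C-V_i,\qquad p_i=\p[B_i\leqslant V_i].
\]
We assume that $p_i>0$, since otherwise nobody leaves queue $i$. The \emph{independent counterpart} of a schedule visits the queues cyclically and draws all visit and switch-over times independently from the distributions of the $V_j$ and $D_j$. This is the model of~\cite{VY}. With a uniformly chosen first queue, it is itself a schedule. We mark its quantities by a star, and we write $x\wedge y=\min(x,y)$.

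\subsection*{A test customer}
Fix a queue $i$ and attach to the $n$-th visit an independent copy $b_n$ of $B_i$. Let $\sigma(t)$ be the sojourn time of a test customer who joins queue $i$ at time $t$ and uses the service time $b_n$ if served during visit $n$. Customers do not interact, so, given the schedule, $\sigma(t)$ is distributed like the sojourn time of a real customer arriving at $t$. The arrivals are Poisson and independent of the schedule. By the ergodic theorem, the steady-state sojourn time $S_i$ therefore satisfies
\begin{equation}\label{eq:def}
\e[f(S_i)]=\frac{N}{\e[C]}\,\e\Bigl[\int_0^{T_1}f(\sigma(t))\d t\Bigr]
\end{equation}
for every measurable $f\geqslant0$.

\section{Sojourn time}\label{s:sojourn}
\subsection{The distribution}
Call visit $n$ \emph{successful} if $Q_n=i$ and $b_n\leqslant v_n$. This event has probability $p_i/N$. An ergodic sequence with independent i.i.d.\ marks is ergodic, so successful visits occur infinitely often. Let $\po$ denote probability given that visit $0$ is successful, and let $\tau\geqslant1$ be the index of the next successful visit. We use two standard facts of Palm calculus~\cite[Chapter~1]{BB}. The measure $\po$ is invariant under the shift by $\tau$, and
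\begin{equation}\label{eq:palm}
\e[\xi_0]=\frac{p_i}{N}\,\eo\Bigl[\sum_{n=0}^{\tau-1}\xi_n\Bigr]
\end{equation}
for every non-negative sequence $(\xi_n)$ that is jointly stationary with the marked schedule.

Put
\[
A=b_0,\qquad A'=b_\tau,\qquad Y=d_0+\sum_{n=1}^{\tau-1}(v_n+d_n).
\]
Thus $Y$ is the gap between the two successful visits. Under $\po$, the pair $(v_0,A)$ is distributed like $(V_i,B_i)$ given $B_i\leqslant V_i$, and $A'$ is distributed like $A$.

A test customer arriving at $t\in[0,v_0-A]$ stays for a time $A$. One arriving at $t\in(v_0-A,T_\tau)$ leaves at time $T_\tau+A'$. Hence \eqref{eq:def} and \eqref{eq:palm} give
\begin{equation}\label{eq:rep}
\frac{\e[C]}{p_i}\,\e[f(S_i)]=\eo[(v_0-A)f(A)]+\eo\Bigl[\int_{A'}^{A+Y+A'}f(x)\d x\Bigr].
\end{equation}

Next, let $\nu_0$ be the sum of the distributions of the $2N-1$ terms of $C_{/i}$, and put
\[
\nu_1=\p[V_i\in\cdot\,,\ B_i>V_i],\qquad \nu=(\nu_0+\nu_1)/p_i.
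\]
For $g\geqslant0$, we apply \eqref{eq:palm} to $\xi_n=g(d_n)+g(v_n)\one\{\text{visit $n$ is not successful}\}$ and obtain
\begin{equation}\label{eq:nu}
\eo\Bigl[g(d_0)+\sum_{n=1}^{\tau-1}\bigl(g(v_n)+g(d_n)\bigr)\Bigr]=\int g\d\nu.
\end{equation}
The numbers $\e[C]$ and $p_i$, the measure $\nu$, and the distribution of $(v_0,A)$ are the same for a schedule and for its counterpart.

In the counterpart, $A^*$, $Y^*$ and $A'^*$ are independent. Moreover, $Y^*$ is the sum of $R$ variables with distribution $\nu_1/(1-p_i)$ and $R+1$ copies of $C_{/i}$, all independent, where $\p[R=k]=p_i(1-p_i)^k$ for $k\geqslant0$. Consequently,
\begin{equation}\label{eq:Ystar}
\e[e^{-sY^*}]=\frac{p_i\,\e[e^{-sC_{/i}}]}{1-\e[e^{-sV_i};B_i>V_i]\,\e[e^{-sC_{/i}}]}.
\end{equation}

\begin{remark}
Equations \eqref{eq:rep} and \eqref{eq:Ystar} determine the Laplace-Stieltjes transform of $S_i^*$. It differs in general from the expression in~\cite[Section~4.2]{VY}, whose derivation treats two sums as independent although both depend on the number of failed attempts. We do not use that expression. The mean in~\cite{VY} is unaffected.
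\end{remark}

\subsection{Mean sojourn time}
For the mean there is a short argument, in the spirit of the broadcast bounds of~\cite{KS}, which shows where the factor $3$ comes from. Write $z=\e[C_{/i}]$, $\kappa=\e[B_i(V_i-B_i)^+]$, and
\[
m_1=\e[B_i\wedge V_i]+z,\qquad m_2=\e[(B_i\wedge V_i)^2]+\int x^2\,\nu_0(\mathrm{d}x).
\]
With $f(x)=x$, Equation~\eqref{eq:rep} reads
\begin{equation}\label{eq:mean}
\e[C]\,\e[S_i]=\kappa+\tfrac12p_i\,\eo[(A+Y)^2]+p_i\,\eo[A'(A+Y)].
\end{equation}
By \eqref{eq:nu}, we have $p_i\eo[A+Y]=m_1$. The square of a sum of non-negative terms is at least the sum of their squares, so also $p_i\eo[(A+Y)^2]\geqslant m_2$. Together with Jensen's inequality, this shows that every schedule satisfies
\begin{equation}\label{eq:lower}
\e[C]\,\e[S_i]\geqslant\kappa+\tfrac12\max\bigl(m_2,\ m_1^2/p_i\bigr).
\end{equation}

In the counterpart, $X=A^*+Y^*$ is distributed like $\overline C+\one\{B_i>V_i\}X'$, where $\overline C=C_{/i}+B_i\wedge V_i$ and $X'$ is an independent copy of $X$. Thus
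\[
p_i\e[X^2]=\e[\overline C^{\,2}]+2\,\e[\overline C;B_i>V_i]\,m_1/p_i.
\]
Since $\e[\overline C;B_i>V_i]+p_i\e[A'^*]=m_1-p_iz$, Equation~\eqref{eq:mean} becomes
\begin{equation}\label{eq:meanstar}
\e[C]\,\e[S_i^*]=\kappa+\tfrac12\e[(B_i\wedge V_i)^2]+\tfrac12\e[C_{/i}^2]-z^2+m_1^2/p_i,
\end{equation}
which is a rearrangement of the formula in~\cite[Section~4.1]{VY}. The variance of $C_{/i}$ is at most $\int x^2\,\nu_0(\mathrm{d}x)$, so the right-hand side is at most $\kappa+m_2/2+m_1^2/p_i$. Comparison with \eqref{eq:lower} gives $\e[S_i^*]\leqslant3\,\e[S_i]$.

\section{A lower bound for all schedules}\label{s:bound}
We now compare the two distributions. Let $M$ and $M'$ be independent, with $\p[M=k]=\p[M'=k]=2^{-k-1}$ for $k\geqslant0$. Then $1+M+M'$ has the distribution of $K$ given in \eqref{eq:intro}.

\begin{theorem}\label{t:main}
Let $S_i$ be the sojourn time at queue $i$ under a schedule as defined in Section~\ref{s:model}, and let $S_i^*$ be the sojourn time under its independent counterpart. If $K$ is independent of $S_i$, then
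\[
\p[S_i^*>t]\leqslant\p[KS_i>t]\qquad\text{for all }t>0.
\]
In particular, for every $r>0$,
\[
\e[(S_i^*)^r]\leqslant c_r\,\e[S_i^r],\qquad\text{where }\ c_r=\e[K^r]=\sum_{k=1}^\infty\frac{k^{r+1}}{2^{k+1}}.
\]
\end{theorem}

The theorem also limits the gain in quantiles: for every integer $k\geqslant1$, it gives $\p[S_i>t]\geqslant\p[S_i^*>kt]-(k+2)2^{-k-1}$. The proof has three steps. We first compare $Y^*$ with a geometric sum that depends only on $\nu$. We then prove an inequality for a geometric sum with two additional terms, which stand for $A$ and $A'$. Finally, we reduce an arbitrary schedule to that inequality.

\subsection{Geometric sums}
For non-negative random variables, write $X\succeq X'$ if $\e[X\wedge s]\geqslant\e[X'\wedge s]$ for all $s\in[0,1]$. This relation is preserved by mixtures. It is also preserved by independent sums, because
\begin{equation}\label{eq:shift}
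(y+x)\wedge s=y\wedge s+x\wedge(s-y)^+,\qquad x,y\geqslant0.
\end{equation}

For a finite measure $\mu$ on $[0,\infty)$, let $\Gamma(\mu)$ be the value of a compound Poisson process with jump measure $\mu$ at an independent exponential time of mean one. If $\mu$ has mass $m$, then $\Gamma(\mu)$ is a sum of $G$ independent variables with distribution $\mu/m$, where
\begin{equation}\label{eq:G}
\p[G=k]=\frac{1}{1+m}\Bigl(\frac{m}{1+m}\Bigr)^k,\qquad k\geqslant0.
\end{equation}
An atom of $\mu$ at zero has no effect on $\Gamma(\mu)$. We may therefore give two measures the same mass and compare the sums term by term. This shows that
\begin{equation}\label{eq:mono}
\int(x\wedge s)\,\nu(\mathrm{d}x)\geqslant\int(x\wedge s)\,\mu(\mathrm{d}x)\ \text{ for all }s\in[0,1]
\quad\Longrightarrow\quad\Gamma(\nu)\succeq\Gamma(\mu).
\end{equation}

\begin{lemma}\label{l:geom}
We have $Y^*\succeq\Gamma(\nu)$.
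\end{lemma}
\begin{proof}
Let $(Z_t)$ be a random walk or a compound Poisson process with non-negative increments and $Z_0=0$. By \eqref{eq:shift}, $\e[Z_{t+\delta}\wedge s]-\e[Z_t\wedge s]$ is non-increasing in $t$, so $\e[Z_t\wedge s]$ is concave in $t$. By Jensen's inequality, $Z_1\succeq Z_\theta$ for every independent time $\theta$ of mean one.

We use this twice. First, we replace each of the $2N-1$ terms of $C_{/i}$ by a sum of independent copies of it, the number of copies being Poisson with mean one. The result is a compound Poisson variable with jump measure $\nu_0$. Second, we replace the unit time of that compound Poisson process by an exponential time. Hence $C_{/i}\succeq\Gamma(\nu_0)$.

After a change of time scale, $\Gamma(\nu)$ is the final value of a compound Poisson process with jump measure $\nu_0+\nu_1$ that is stopped at rate $p_i$. The $\nu_1$-jumps and the stopping signal together occur at rate one, and the total of the $\nu_0$-jumps between two such events is distributed like $\Gamma(\nu_0)$. Therefore, $\Gamma(\nu)$ is the sum of $R$ variables with distribution $\nu_1/(1-p_i)$ and $R+1$ copies of $\Gamma(\nu_0)$, all independent. The variable $Y^*$ is the same sum with $C_{/i}$ in place of $\Gamma(\nu_0)$.
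\end{proof}

\subsection{The two service times}
Define $\psi(x)=\e[x\wedge K^{-1}]$. This function is concave, vanishes at zero, and is constant on $[1,\infty)$. Let $J$ and $J'$ be independent, with $\p[J=j]=\p[J'=j]=2^{-j}$ for $j\geqslant1$.

\begin{lemma}\label{l:J}
For all $x\in[0,1]$, we have $\e\bigl[x\wedge\frac{J}{J+J'}\bigr]\geqslant\psi(x)$.
\end{lemma}
\begin{proof}
Put $\rho=J/(J+J')$. We must show that $\e[(x-\rho)^+]\leqslant\e[(x-K^{-1})^+]$. The left-hand side is convex in $x$, and the right-hand side is affine on each interval $[\frac1{n+1},\frac1n]$. It is thus enough to consider $x=1/n$, where the claim is
\[
\e[(1-n\rho)^+]\leqslant\sum_{k>n}(k-n)2^{-k-1}=2^{-n}.
\]
For $n=1$ both sides equal $1/2$. Let $n\geqslant2$. The event $\{n\rho<1\}=\{J'>(n-1)J\}$ has probability $\sum_{j\geqslant1}2^{-nj}=1/(2^n-1)$. Given this event and the value of $J$, the excess $J''=J'-(n-1)J$ has the same distribution as $J'$, and
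\[
1-n\rho=\frac{J''}{nJ+J''}\leqslant\frac{J''}{2+J''}.
\]
As $J''$ has mean $2$, Jensen's inequality bounds the conditional mean of the last fraction by $1/2$. Hence $\e[(1-n\rho)^+]\leqslant\frac{1}{2(2^n-1)}\leqslant2^{-n}$.
\end{proof}

\begin{lemma}\label{l:core}
Let $\alpha$ and $\mu$ be measures on $(0,1]$ with masses $a$ and $m$, and let $w\geqslant0$ satisfy $2a+m+w=1$. Let $U$, $U'$ and $\Gamma(\mu)$ be independent, where $U$ and $U'$ have distribution $\alpha+w\delta_1+(a+m)\delta_0$. Then
\begin{equation}\label{eq:core}
\e\bigl[(U+\Gamma(\mu)+U')\wedge1\bigr]-\e[U]\geqslant\int\psi\d(\alpha+\mu).
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $w=0$, and write $\Gamma(\mu)=X_1+\dots+X_G$ as in \eqref{eq:G}. We share the truncation level $1$ among the summands in proportion to random weights. Each $X_j$ has weight one. The terms $U$ and $U'$ have weights $W=J\one\{U>0\}$ and $W'=J'\one\{U'>0\}$, where $J$ and $J'$ are independent of everything else. Let $H=G+W+W'$, and read $0/0$ as $0$. The shares add up to at most one, so
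\begin{equation}\label{eq:shares}
(U+\Gamma(\mu)+U')\wedge1\geqslant U\wedge\frac WH+U'\wedge\frac{W'}H+\sum_{j=1}^G X_j\wedge\frac1H.
\end{equation}
The weights are chosen so that $G+W$ is distributed like $M$. Indeed, $2a+m=1$ gives
\[
\e[y^{G+W}]=\frac{1}{1+m-my}\Bigl(1-a+\frac{ay}{2-y}\Bigr)=\frac{1}{2-y},\qquad 0\leqslant y\leqslant1.
\]

Let $G'$ be an independent copy of $G$. From \eqref{eq:G}, we have $k\,\p[G=k]=m\,\p[1+G+G'=k]$. Therefore,
\begin{equation}\label{eq:middle}
\e\Bigl[\sum_{j=1}^GX_j\wedge\frac1H\Bigr]=\int\e\Bigl[x\wedge\frac{1}{1+(G+W)+(G'+W')}\Bigr]\mu(\mathrm{d}x)=\int\psi\d\mu.
\end{equation}
Next, $G+W'$ is independent of $(U,J)$ and distributed like $M$. It is zero with probability $1/2$, and otherwise it is distributed like $J'$. By Lemma~\ref{l:J},
\begin{equation}\label{eq:ends}
\e\Bigl[U\wedge\frac WH\Bigr]=\frac12\int\Bigl(x+\e\Bigl[x\wedge\frac{J}{J+J'}\Bigr]\Bigr)\alpha(\mathrm{d}x)\geqslant\frac12\,\e[U]+\frac12\int\psi\d\alpha.
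\end{equation}
The same bound holds for $U'$. Taking expectations in \eqref{eq:shares} and using \eqref{eq:middle} and \eqref{eq:ends} proves \eqref{eq:core} for $w=0$.

For $w=1$, both sides of \eqref{eq:core} vanish. For $0<w<1$, put $\hat\alpha=\alpha/(1-w)$ and $\hat\mu=\mu/(1-w)$. These measures fall under the first case; let $\hat U$, $\hat U'$, $\hat G$ and $\hat m$ be the associated quantities. The variable $U$ equals $1$ with probability $w$, and otherwise it is distributed like $\hat U$. Hence the left-hand side of \eqref{eq:core} equals
\begin{equation}\label{eq:w}
(1-w)\Bigl(1-\e[\hat U]-(1-w)\,\e\bigl[(1-\hat U-\Gamma(\mu)-\hat U')^+\bigr]\Bigr).
\end{equation}
Since $m\leqslant\hat m$ and $(1-w)(1+\hat m)\leqslant1+m$, Equation~\eqref{eq:G} gives $(1-w)\p[G=k]\leqslant\p[\hat G=k]$ for all $k$. The summands of $\Gamma(\mu)$ and $\Gamma(\hat\mu)$ have the same distribution. So \eqref{eq:w} is at least
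\[
(1-w)\Bigl(1-\e[\hat U]-\e\bigl[(1-\hat U-\Gamma(\hat\mu)-\hat U')^+\bigr]\Bigr),
\]
which by the first case is at least $(1-w)\int\psi\d(\hat\alpha+\hat\mu)=\int\psi\d(\alpha+\mu)$.
\end{proof}

\subsection{An arbitrary schedule}
\begin{proof}[Proof of Theorem~\ref{t:main}]
By changing the unit of time, we may take $t=1$. For the given schedule, define under $\po$
\[
h=(A+Y+A')\wedge1,\qquad u=\frac{A\wedge1+A'\wedge1}{2h}.
\]
Both variables take values in $(0,1]$. If $h<1$, then $h\geqslant A+A'$ and so $u\leqslant1/2$. Put
\[
\alpha=\eo[u\wedge(1-u);\,h\in\cdot\,],\qquad\mu=\eo[(1-2u)^+;\,h\in\cdot\,],\qquad w=\eo[(2u-1)^+].
\]
Considering the cases $u\leqslant1/2$ and $u>1/2$ separately, we find that $2a+m+w=1$ and
\begin{equation}\label{eq:measures}
\alpha+w\delta_1=\eo[u;\,h\in\cdot\,],\qquad\alpha+\mu=\eo[1-u;\,h\in\cdot\,].
\end{equation}
Let $U$ and $U'$ be as in Lemma~\ref{l:core}.

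We first compare the service times with $U$. Let $g$ be concave on $[0,1]$ with $g(0)=0$. Then $g(x)\geqslant xg(h)/h$ for $0\leqslant x\leqslant h$. The variables $A\wedge1$ and $A'\wedge1$ are at most $h$ and have the same distribution, so
\begin{equation}\label{eq:concave}
\eo[g(A\wedge1)]=\eo[g(A'\wedge1)]\geqslant\eo[u\,g(h)]=\e[g(U)],
\end{equation}
with equality for linear $g$. In particular, $A^*\succeq U$, $A'^*\succeq U'$, and $\e[A'^*\wedge1]=\e[U]$.

We next compare the gap with $\Gamma(\mu)$. Since $h\leqslant A\wedge1+Y+A'\wedge1$, we have $Y\geqslant(1-2u)^+h$. For $s\in[0,1]$, Equation~\eqref{eq:nu} and the subadditivity of $x\mapsto x\wedge s$ now give
\[
\int(x\wedge s)\,\nu(\mathrm{d}x)\geqslant\eo[Y\wedge s]\geqslant\eo[(1-2u)^+(h\wedge s)]=\int(x\wedge s)\,\mu(\mathrm{d}x).
\]
Thus $Y^*\succeq\Gamma(\mu)$ by Lemma~\ref{l:geom} and \eqref{eq:mono}. As $A^*$, $Y^*$ and $A'^*$ are independent, it follows that
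\[
A^*+Y^*+A'^*\succeq U+\Gamma(\mu)+U'.
\]

Let $I=\eo[(v_0-A)\one\{A\leqslant1\}]$, which is the same for both systems. We apply \eqref{eq:rep} to the counterpart with $f(x)=\one\{x\leqslant1\}$. By Lemma~\ref{l:core} and \eqref{eq:measures},
\begin{align*}
\frac{\e[C]}{p_i}\,\p[S_i^*\leqslant1]&=I+\e[(A^*+Y^*+A'^*)\wedge1]-\e[A'^*\wedge1]\\
&\geqslant I+\e[(U+\Gamma(\mu)+U')\wedge1]-\e[U]\ \geqslant\ I+\eo[(1-u)\psi(h)].
\end{align*}
Finally, we apply \eqref{eq:rep} to the given schedule with $f(x)=\p[Kx\leqslant1]$. This function is at most $\one\{x\leqslant1\}$, and its integral over $[0,x]$ is $\psi(x)=\psi(x\wedge1)$. By \eqref{eq:concave} with $g=\psi$,
\[
\frac{\e[C]}{p_i}\,\p[KS_i\leqslant1]\leqslant I+\eo[\psi(h)]-\eo[\psi(A'\wedge1)]\leqslant I+\eo[(1-u)\psi(h)].
\]
Hence $\p[S_i^*\leqslant1]\geqslant\p[KS_i\leqslant1]$. The moment bounds follow by integrating the tails.
\end{proof}

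\begin{remark}
There is no bound in the opposite direction. Take two queues visited alternately, with unit service times, no switch-over times and $V_2=1$. Let the visit to queue $1$ have length one in the cycles selected by a stationary renewal sequence with finite mean and infinite variance, and length zero otherwise. Then $\e[S_1]=\infty$ by \eqref{eq:mean}, whereas $\e[S_1^*]<\infty$ by \eqref{eq:meanstar}.
\end{remark}

\section{Sharpness and numerical results}\label{s:sharp}
Two queues suffice to exhaust Theorem~\ref{t:main}. Fix an integer $n\geqslant2$. The queues are visited alternately, and every switch-over takes $n^{-2}$ time units. In every $n$-th cycle, queue $1$ is visited for a time $1/n$ and queue $2$ for a time $1$. All other visits have length zero. We take any service times with $\p[B_2\leqslant1]>0$ and
\[
\theta_n=\p[B_1\leqslant1/n]\to1\qquad\text{as }n\to\infty.
\]
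For example, $B_1$ may be equal to $1/n$, or exponential with rate $n^2$.

\begin{theorem}\label{t:sharp}
For these timetables, as $n\to\infty$,
\[
\sup_{t>0}\bigl|\p[S_1^*>t]-\p[KS_1>t]\bigr|\to0
\qquad\text{and}\qquad
\frac{\e[(S_1^*)^r]}{\e[S_1^r]}\to c_r\quad\text{for every }r>0.
\]
\end{theorem}

The timetable places exactly one long visit to queue $2$ between two useful visits to queue $1$. Independence preserves this number on average, but makes it geometric in the limit.

\begin{proof}
We have $\e[C]=(n+3)/n^2$ and $p_1=\theta_n/n$, so $\e[C]/p_1\to1$. Under $\po$, the variables $v_0$, $A$ and $A'$ are at most $1/n$ in both systems. Let $\zeta$ be uniform on $(0,1)$ and independent of $K$.

The timetable has period $1+3/n$. The variable $Y+1/n$ equals this period times a geometric variable on $\{1,2,\ldots\}$ with success probability $\theta_n$. So $Y\to1$ in $L^q$ for every $q<\infty$. By \eqref{eq:rep}, $S_1$ converges in distribution to $\zeta$, and $\e[S_1^r]\to\e[\zeta^r]$.

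For the counterpart, we substitute
\[
\e[e^{-sC_{/1}}]=e^{-2s/n^2}\Bigl(1-\frac{1-e^{-s}}{n}\Bigr),\qquad
\e[e^{-sV_1};B_1>V_1]=1-\frac1n+\frac{1-\theta_n}{n}\,e^{-s/n}
\]
into \eqref{eq:Ystar} and obtain $\e[e^{-sY^*}]\to1/(2-e^{-s})=\e[e^{-sM}]$. Since $\p[K=k]=k\,\p[M=k]$, Equation~\eqref{eq:rep} gives
\[
\p[S_1^*\leqslant t]\to\e[M\wedge t]=\e[1\wedge(t/K)]=\p[K\zeta\leqslant t].
\]
Thus $S_1^*$ and $KS_1$ have the same limit distribution. It is continuous, so the distribution functions converge uniformly. By Fatou's lemma, $\liminf\e[(S_1^*)^r]\geqslant c_r\e[\zeta^r]$, and Theorem~\ref{t:main} gives the matching upper bound.
\end{proof}

Much of the gain is present for moderate $n$. For $B_1=1/n$, Equations \eqref{eq:mean} and \eqref{eq:meanstar} yield
\[
\e[S_1]=\frac12+\frac5{2n},\qquad\e[S_1^*]=1+\frac3n+\frac{n-2-3/n-4/n^2}{2(n+3)},
\]
with the following values.
\begin{center}
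\begin{tabular}{r|ccc}
$n$&$\e[S_1]$&$\e[S_1^*]$&ratio\\\hline
10&0.7500&1.5946&2.13\\
100&0.5250&1.5056&2.87\\
1000&0.5025&1.5005&2.99
\end{tabular}
\end{center}

\section{Design of the visit times}\label{s:design}
So far the marginal distributions have been given. We now fix only the arrival rates and the distributions of the service and switch-over times, and let the designer choose the visit times.

\subsection{The mean number of customers}
By Little's law, the mean number of customers in the system is $\sum_i\lambda_i\e[S_i]$. Let $\mathcal L$ be its infimum over all schedules with the given switch-over distributions. Let $\mathcal L^*$ be its infimum over the independent cyclic ones, for which the objective is explicit by \eqref{eq:meanstar}.

\begin{theorem}\label{t:design}
Every system satisfies $\mathcal L\leqslant\mathcal L^*\leqslant3\mathcal L$. For every $\varepsilon>0$, there is a system with unit service times and zero switch-over times for which $\mathcal L^*\geqslant(2-\varepsilon)\mathcal L$.
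\end{theorem}

Hence the benefit of coordination does not disappear when the visit-time distributions are well chosen. The best constant in this comparison lies in $[2,3]$; unlike the constants in Theorem~\ref{t:main}, we have not determined it.

\begin{proof}
The first statement follows by applying Theorem~\ref{t:main} to each queue. For the second, take an integer $\ell\geqslant4$ and $N=\ell^3+1$. Let $\lambda_N=1$ and $\lambda_j=\ell^{-4}$ for $j<N$.

Consider the timetable in which each cycle gives a unit visit to queue $N$ and to $\ell$ of the other queues, taken in rotation. All remaining visits have length zero. Then $\e[S_N]=(\ell+1)/2+1$, and $\e[S_j]=\ell^2(\ell+1)/2+1$ for $j<N$. So $\mathcal L\leqslant\ell^2/2+O(\ell)$.

Now consider any independent cyclic system. Write $c=\e[C]$ and $x_j=\e[V_j]/c$, so that $\sum_jx_j=1$ and $p_j=\p[V_j\geqslant1]\leqslant\min(1,cx_j)$. Using $\e[C_{/j}^2]\geqslant z^2$ and $m_1\geqslant z$ in \eqref{eq:meanstar}, we obtain $\e[S_j^*]\geqslant(1-x_j)^2(c/p_j-c/2)$. Therefore,
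\[
\e[S_j^*]\geqslant\max\Bigl(\frac{(1-x_j)^2c}{2},\ \frac1{2x_j}-1,\ \frac1{x_j}-2-\frac c2\Bigr).
\]
By convexity, the average of $1/x_j$ over $j<N$ is at least $\ell^3/(1-x_N)$. If $x_N\geqslant1/2$, the second bound gives $\sum_j\lambda_j\e[S_j^*]\geqslant(\ell^3-1)/\ell$. If $x_N<1/2$, we use the first bound for queue $N$ and the third for the other queues, which gives
\[
\sum_j\lambda_j\e[S_j^*]\geqslant\frac c8+\frac{\ell^3-2-c/2}{\ell}\geqslant\frac{\ell^3-2}{\ell}.
\]
Thus $\mathcal L^*\geqslant\ell^2-2/\ell$, and it remains to take $\ell$ large.
\end{proof}

\subsection{Service times that are not resampled}
Suppose now that a customer keeps the same service time at every attempt. Given that this time equals $b$, the customer behaves as in the original model with $B_i\equiv b$. Theorem~\ref{t:main} therefore remains valid, by conditioning on $b$. (If $\p[V_i\geqslant b]=0$, the sojourn time is infinite in both systems.) As a result, the question whether \emph{any} schedule has finite mean sojourn times can be decided from \eqref{eq:meanstar}.

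\begin{theorem}\label{t:identical}
Suppose that service times are not resampled and that $\e[D_j^2]<\infty$ for all $j$. A schedule with $\e[S_i]<\infty$ for all $i$ exists if and only if
\begin{equation}\label{eq:test}
\int_0^\infty\sqrt{\p[B_i>x]}\d x<\infty\qquad\text{for all }i.
\end{equation}
In that case, it can be chosen independent and cyclic.
\end{theorem}

A finite variance of the service times is not enough: a tail of order $(x\log x)^{-2}$ violates \eqref{eq:test}. With resampling, by contrast, sufficiently long constant visits give finite means for all service-time distributions.

\begin{proof}
For a given queue $i$, let $\pi_0=\p[B_i<2]$ and $\pi_k=\p[2^k\leqslant B_i<2^{k+1}]$ for $k\geqslant1$. For $k\geqslant1$ we have $\sqrt{\pi_k}\leqslant\sqrt{\p[B_i\geqslant2^k]}\leqslant\sum_{l\geqslant k}\sqrt{\pi_l}$. So the integral in \eqref{eq:test} is finite if and only if $\sum_k2^k\sqrt{\pi_k}<\infty$.

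By Theorem~\ref{t:main}, it suffices to consider independent cyclic systems, and we may assume that all $\e[V_j]$ are positive. Put $g_i(b)=\p[V_i\geqslant b]$. We apply \eqref{eq:meanstar} with $B_i\equiv b$ and integrate over $b$. Here $0<z\leqslant m_1\leqslant\e[C]$, and the first two terms on the right-hand side of \eqref{eq:meanstar} are each at most $\e[V_i^2]$. Since $N\geqslant2$, it follows that all mean sojourn times are finite if and only if
\begin{equation}\label{eq:two}
\e[V_i^2]<\infty\quad\text{and}\quad\e[1/g_i(B_i)]<\infty\qquad\text{for all }i.
\end{equation}
If \eqref{eq:two} holds, then the Cauchy-Schwarz inequality gives
\[
\Bigl(\sum_k2^k\sqrt{\pi_k}\Bigr)^2\leqslant\sum_k4^kg_i(2^k)\ \sum_k\frac{\pi_k}{g_i(2^k)}<\infty,
\]
where the sums run over those $k\geqslant1$ with $\pi_k>0$. Conversely, suppose that $\sum_k2^k\sqrt{\pi_k}<\infty$. Let $V_i=2^{k+1}$ with probability proportional to $2^{-k}\sqrt{\pi_k}$, for $k\geqslant0$. Both expectations in \eqref{eq:two} are then at most a constant times $\sum_k2^k\sqrt{\pi_k}$.
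\end{proof}

\end{document}
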